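\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title[Minimax optimality of volume sampling]{Block Kaczmarz with volume sampling: Minimax optimality within one row}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rate of the randomized block Kaczmarz method with volume sampling depends on the coefficient matrix only through its singular values. We ask whether another way of choosing blocks can have a better guarantee in terms of the same data, and we show that one extra row makes up for any such advantage. For every list of singular values and every block size $s$, we construct a square matrix with these singular values on which no distribution over blocks of $s$ rows has a larger rate than volume sampling with $s+1$ rows, or more than three times the rate of volume sampling with $s$ rows. The same matrix gives lower bounds for cyclic, greedy and all other block sequences, and for heavy ball momentum. Volume sampling is exactly minimax for some spectra and not for others. When the smallest singular value is simple, we tell the two cases apart by the real-rootedness of an explicit polynomial. The proofs rest on a realization theorem for the eigenvalues of locally positive semidefinite matrices.
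\end{abstract}

\maketitle

\section{Introduction}

The Kaczmarz method \cite{Kac} and its randomized form \cite{SV} solve a consistent linear system
\begin{equation}\label{eq:system}
Ax=b,\qquad A\in\R^{m\times n},\ b\in\R^m,
\end{equation}
by projecting onto one equation at a time. The block version \cite{Elf,NT} selects a set $\cS_k$ of rows and projects onto all of these equations at once:
\begin{equation}\label{eq:rbk}
x^{k+1}=x^k-A_{\cS_k}^\dagger\big(A_{\cS_k}x^k-b_{\cS_k}\big).
\end{equation}
We assume that $A$ has full column rank $n\ge2$ and write $x^*$ for the solution. Every step lies in the row space of $A$, so a rank-deficient system reduces to this case by restriction to that space. The eigenvalues of $A^\top A$ are denoted by $\lambda_1\ge\dots\ge\lambda_n>0$.

In the randomized block Kaczmarz (RBK) method the blocks are drawn independently from a distribution $p$. Put $P_\cS:=A_\cS^\dagger A_\cS$. The number
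\[
\rho(A,p):=\lambda_{\min}\Big(\sum_{\cS}p_\cS P_\cS\Big)
\]
is the largest $\rho$ for which $\E\|x^k-x^*\|_2^2\le(1-\rho)^k\|x^0-x^*\|_2^2$ holds for all $k$ and $x^0$ \cite{GR,DR}. We call it the \emph{rate} of $p$.

Needell and Tropp \cite{NT} take $p$ uniform on a row paving, and their estimate of the rate depends on the quality of the paving. Xiang, Xie and Zhang \cite{XXZ} dispense with pavings by drawing a block of $s$ rows with probability proportional to $\det(A_\cS A_\cS^\top)$. They show that this method, RBK with volume sampling (RBKVS), has rate at least $\rho_{A,s}:=\lambda_n/(\lambda_s+\dots+\lambda_n)$. Their formula for the expected projection also gives the exact rate,
\begin{equation}\label{eq:mu}
\mu_s:=\frac{\lambda_n\,e_{s-1}(\lambda_1,\dots,\lambda_{n-1})}{e_s(\lambda_1,\dots,\lambda_n)},
\end{equation}
where $e_k$ is the $k$-th elementary symmetric polynomial.

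The guarantee \eqref{eq:mu} involves nothing but the singular values. Does some other selection rule have a better one? On a particular matrix it can: if $A$ is diagonal, uniform blocks have rate $s/n$ however ill-conditioned $A$ is. The question is whether a gain is available on \emph{every} matrix with the given singular values. Let $\mathcal A(\lambda)$ be the set of matrices with $n$ columns and any number of rows for which $A^\top A$ has eigenvalues $\lambda=(\lambda_1,\dots,\lambda_n)$, and define
\[
R_s(A):=\max_p\rho(A,p),\qquad R_s(\lambda):=\inf_{A\in\mathcal A(\lambda)}R_s(A).
\]
The maximum is over all distributions on blocks of at most $s$ rows. Thus $p$ may depend on $A$ in any way, and the cost of finding it is ignored. In this paper we prove that for every $\lambda$ and every $1\le s\le n-1$,
\begin{equation}\label{eq:main}
\mu_s\le R_s(\lambda)\le\min\{\mu_{s+1},\,3\mu_s\}.
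\end{equation}

\subsection{Our contributions}
The paper contains the following results.
\begin{itemize}
\item[1.] We prove \eqref{eq:main} with a square matrix on which \emph{every} block of $s$ rows makes little progress from one and the same starting point (Theorem \ref{thm:minimax}). The loss of only one row is not special to the slowest direction. It holds for every prescribed initial error (Theorem \ref{thm:vector}).
\item[2.] On this matrix, any sequence of blocks of $s$ rows needs at least $1/(9\mu_s)$ steps to halve the error, even if it is chosen with knowledge of $x^*$ (Theorem \ref{thm:sequence}). The accelerated rate of the expected iterates under heavy ball momentum is also minimax within one row (Theorem \ref{thm:momentum}).
\item[3.] When $\lambda_n$ is simple, we determine all spectra with $R_s(\lambda)=\mu_s$ (Theorem \ref{thm:exact}). Both equality and strict inequality occur, so the upper bound in \eqref{eq:main} cannot be replaced by $\mu_s$.
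\item[4.] The main tool concerns symmetric matrices whose principal submatrices of order $s$ are positive semidefinite. The spectrum $\xi$ of such a matrix must satisfy $e_s(\xi)\ge0$. We show that $e_{s+1}(\xi)\ge0$ is sufficient when one entry of $\xi$ is negative and the others are positive (Theorem \ref{thm:realize}).
\end{itemize}

\subsection{Related work}

Volume sampling was introduced for low-rank approximation in \cite{DRVW}. Its use in block iterative methods goes back to \cite{RK,MDK} and was developed for Kaczmarz methods in \cite{DY,XXZ}. Rates for Gaussian and sparse sketches appear in \cite{DR}. These works analyze particular rules. For a fixed matrix, the best distribution $p$ solves a semidefinite program \cite{DSP,GR}, but this does not reveal how its value depends on the singular values. We know of no earlier result that compares the Kaczmarz rate of volume sampling with that of all block selection rules.

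For column subset selection, volume sampling is known to be worst-case optimal, or nearly so, relative to the best low-rank approximation \cite{DRVW,GS}. Those lower bounds use specially chosen spectra. The comparison for an arbitrary prescribed spectrum is posed, for the trace error, in \cite[Problem 4.7]{Simons}. Our question is of the same type for a different objective, and we do not settle that problem.

The progress of a block along a singular vector is also the error of a quadrature rule (Section \ref{sec:quad}). In that language, upper bounds by volume sampling are due to \cite{BBC}. For Hilbert spaces of periodic functions, lower bounds of the order $s^{-1}\sum_{j\ge Cs}\lambda_j$ are proved in \cite{HKNV,KV}, and they match the general upper bounds of \cite{DKU} after the number of nodes is multiplied by a constant. When the spectrum decays geometrically, such a change of $s$ alters the bounds by a factor exponential in $s$. In \eqref{eq:main} the change is one row.

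The work closest to our proofs is that of Blekherman, Dey, Shu and Sun \cite{BDSS} on locally positive semidefinite matrices. They show that the spectra of these matrices lie in the hyperbolicity cone of $e_s$, and that the inclusion is an equality for matrices of order $s+1$ but not in general. The model matrices \eqref{eq:model} come from their paper, and Lemma \ref{lem:rigid} is a variant of their structure theorem. What we add is the reverse inclusion with $s+1$ in place of $s$ for one negative eigenvalue, the constant-factor bound, and the link to block selection.

\subsection{Organization}
Section 2 fixes notation and states the lemmas we need. Section 3 proves \eqref{eq:main} and the lower bounds on the number of iterations. Section 4 treats momentum, and Section 5 treats exact optimality. Section 6 works out examples, and Section 7 lists what remains open. The technical lemmas are proved in the appendix.

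\section{Basic definitions and preliminaries}

\subsection{Basic definitions}

We write $\preceq$ for the Loewner order, $J$ for the all-ones matrix, and $K_{\cS\cS}$ for a principal submatrix of $K$. Removing the $j$-th entry of a vector $\nu$ gives $\nu_{-j}$, and we abbreviate $\lambda':=\lambda_{-n}$. For $\nu\in\R^N$ we set $e_0(\nu)=1$, and $e_k(\nu)=0$ if $k<0$ or $k>N$.

Let $\nu_1\ge\dots\ge\nu_N>0$ and $1\le k\le N$. Define
\[
\gamma_k(\nu):=\frac{e_k(\nu)}{e_{k-1}(\nu)},\qquad \gamma_{N+1}(\nu):=0,\qquad h_k(\nu):=\Big(\sum_{j=1}^k\frac1{\nu_j}\Big)^{-1},
\]
and let $\kappa_k(\nu)$ be the unique $\kappa\ge0$ with
\[
\sum_{j=1}^N\frac{\nu_j}{\nu_j+\kappa}=k .
\]
Newton's inequalities give $\gamma_1(\nu)>\dots>\gamma_{N+1}(\nu)$. With $\nu^+:=(\nu_1,\dots,\nu_N,\nu_N)\in\R^{N+1}$, put
\[
\psi_k(\nu):=\max\{\kappa_k(\nu^+),\,h_k(\nu)\}.
\]
The two rates that we compare are
\begin{equation}\label{eq:rates}
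\mu_s=\frac{\lambda_n}{\lambda_n+\gamma_s(\lambda')}\qquad\text{and}\qquad \theta_s:=\frac{\lambda_n}{\lambda_n+\psi_s(\lambda')} .
\end{equation}
The first formula agrees with \eqref{eq:mu}, and $\mu_n=1$.

\begin{definition}
A real symmetric matrix is \emph{$s$-locally PSD} if all of its principal submatrices of order at most $s$ are positive semidefinite.
\end{definition}

If $K$ is $s$-locally PSD and $K\preceq K'$, then $K'$ is $s$-locally PSD. For $a\in\R^n$ with positive entries and $1\le s\le n-1$, the \emph{model matrix} is
\begin{equation}\label{eq:model}
K_s(a):=\diag(a)^{1/2}\Big(I-\frac1sJ\Big)\diag(a)^{1/2}.
\end{equation}

We use two standard facts \cite{HJ}. The principal minors of order $k$ of a symmetric matrix sum to $e_k$ of its eigenvalues. A real symmetric matrix with trace zero is orthogonally similar to one with zero diagonal.

\subsection{Some useful lemmas}

\begin{lemma}[{\cite[Lemma 2.2]{XXZ}}, based on {\cite[Lemma 3.3]{RK}}]\label{lem:mean}
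Let $A^\top A=M=V\diag(\lambda)V^\top$ with $V$ orthogonal, and let $\cS$ be a volume sample of $k$ rows of $A$, where $1\le k\le n$. Then $\E P_\cS$ equals
\[
\Pi_k(M):=V\diag(\pi_{k,1},\dots,\pi_{k,n})V^\top,\qquad
\pi_{k,i}:=\frac{\lambda_ie_{k-1}(\lambda_{-i})}{e_k(\lambda)}=\frac{\lambda_i}{\lambda_i+\gamma_k(\lambda_{-i})}.
\]
\end{lemma}

Deleting the entries $i\ne j$ from $\lambda$ gives
\[
\pi_{k,i}-\pi_{k,j}=(\lambda_i-\lambda_j)\,e_{k-1}(\lambda_{-i,-j})/e_k(\lambda).
\]
Hence the smallest eigenvalue of $\Pi_k(M)$ is $\pi_{k,n}=\mu_k$. It is simple if $k<n$ and $\lambda_{n-1}>\lambda_n$.

The next two lemmas are proved in the appendix. Part (a) of the first is a form of Darroch's rule on the mode of a sum of Bernoulli variables \cite{Dar}.

\begin{lemma}\label{lem:sym}
Let $\nu_1\ge\dots\ge\nu_N>0$ and $1\le s\le N$. Then
\begin{itemize}
\item[(a)] $\gamma_{s+1}(\nu)\le\kappa_s(\nu)<\kappa_s(\nu^+)$;
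\item[(b)] $\gamma_s(\nu)\le h_s(\nu)+2\gamma_{s+1}(\nu)$.
\end{itemize}
Consequently $\psi_s(\nu)\ge\max\{\gamma_{s+1}(\nu),\gamma_s(\nu)/3\}$.
\end{lemma}

\begin{lemma}\label{lem:model}
Let $a_1\ge\dots\ge a_n>0$ and $1\le s\le n-1$.
\begin{itemize}
\item[(a)] $K_s(a)$ is $s$-locally PSD. Its principal minor on a set $T$ is $(1-|T|/s)\prod_{j\in T}a_j$.
\item[(b)] $K_s(a)$ has $n-1$ positive eigenvalues, the $j$-th largest of which is at most $a_j$. The remaining eigenvalue is $-\kappa_s(a)$, and it has an eigenvector with positive entries.
\item[(c)] A number that occurs $r\ge1$ times in $a$ is an eigenvalue of multiplicity exactly $r-1$. The other eigenvalues are simple, and they are the solutions of $\sum_j a_j/(a_j-x)=s$.
\end{itemize}
\end{lemma}

The last lemma connects these matrices with block projections.

\begin{lemma}\label{lem:transfer}
Let $v\in\R^n$ be a unit vector and let $\theta>0$.
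\begin{itemize}
\item[(a)] The inequality $\|P_\cS v\|_2^2\le\theta$ holds for all $|\cS|\le s$ if and only if $A(I-\theta^{-1}vv^\top)A^\top$ is $s$-locally PSD.
\item[(b)] Let $M$ be positive definite, and suppose that
\[
C:=M^{1/2}(I-\theta^{-1}vv^\top)M^{1/2}
\]
has the same eigenvalues as some $s$-locally PSD matrix of order $n$. Then there is an $n\times n$ matrix $A$ with $A^\top A=M$ and $\|P_\cS v\|_2^2\le\theta$ for all $|\cS|\le s$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K$ be the matrix in (a). With $w=A_\cS^\top y$ we have $y^\top K_{\cS\cS}y=\|w\|_2^2-\theta^{-1}\langle v,w\rangle^2$. This is nonnegative for every $w$ in the row space of $A_\cS$ exactly when $\|P_\cS v\|_2^2\le\theta$. For (b), choose an orthogonal $U$ such that $UCU^\top$ is $s$-locally PSD, and apply (a) to $A=UM^{1/2}$.
\end{proof}

\section{Minimax optimality of volume sampling}

\subsection{The best progress in one step}

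We begin with the realization theorem.

\begin{theorem}\label{thm:realize}
Let $\nu_1\ge\dots\ge\nu_N>0$, $1\le s\le N$ and $0\le\psi\le\psi_s(\nu)$. Then $\xi=(\nu_1,\dots,\nu_N,-\psi)$ is the spectrum of an $s$-locally PSD matrix of order $N+1$. In particular, this holds whenever $\psi\ge0$ and $e_{s+1}(\xi)\ge0$.
\end{theorem}

\begin{proof}
Increasing the eigenvalues of a symmetric matrix while keeping its eigenvectors makes it larger in the Loewner order. It therefore suffices to find an $s$-locally PSD matrix whose ordered eigenvalues are at most the corresponding entries of $\xi$.

Suppose first that $\psi\le\kappa_s(\nu^+)$. By Lemma \ref{lem:model}, the matrix $K_s(\nu^+)$ is $s$-locally PSD, its $j$-th largest eigenvalue is at most $\nu_j$ for $j\le N$, and its smallest eigenvalue is $-\kappa_s(\nu^+)\le-\psi$.

Suppose next that $\psi\le h:=h_s(\nu)$. The numbers $\nu_1^{-1},\dots,\nu_s^{-1},-h^{-1}$ sum to zero. Hence there is a symmetric matrix $L$ of order $s+1$, with eigenvalues $\nu_1,\dots,\nu_s,-h$, whose inverse has zero diagonal. By Cramer's rule, every principal submatrix of $L$ of order $s$ is singular. By Cauchy interlacing it has at least $s-1$ positive eigenvalues, so it is positive semidefinite. The direct sum of $L$ and $\diag(\nu_{s+1},\dots,\nu_N)$ is the required matrix.

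Finally, $e_{s+1}(\xi)=e_{s+1}(\nu)-\psi e_s(\nu)$. So $e_{s+1}(\xi)\ge0$ means $\psi\le\gamma_{s+1}(\nu)$, and Lemma \ref{lem:sym} gives $\psi\le\psi_s(\nu)$.
\end{proof}

The second case of the proof is the known construction for order $s+1$; see \cite{BDSS} and the discussion of \cite[Problem 4.7]{Simons}.

If the current error is a unit vector $v$, a step of \eqref{eq:rbk} with the block $\cS$ reduces the squared error by $\|P_\cS v\|_2^2$. The next theorem says that, in the worst case, the \emph{best} block of $s$ rows achieves no more than an \emph{average} volume-sampled block of $s+1$ rows.

\begin{theorem}\label{thm:vector}
Let $M$ be positive definite of order $n$, let $v$ be a unit vector, and let $1\le s\le n-1$. Then
\[
v^\top\Pi_s(M)v\ \le\ \inf_{A^\top A=M}\ \max_{|\cS|\le s}\|P_\cS v\|_2^2\ \le\ v^\top\Pi_{s+1}(M)v ,
\]
and some square matrix $A$ satisfies the upper bound.
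\end{theorem}

\begin{proof}
The first inequality follows from Lemma \ref{lem:mean}, since a maximum is at least a mean.

For the second, put $\theta:=v^\top\Pi_{s+1}(M)v>0$. If $\theta=1$, any square $A$ with $A^\top A=M$ will do. Otherwise $\theta<1$, and by Sylvester's law of inertia the matrix $C$ of Lemma \ref{lem:transfer} has $n-1$ positive eigenvalues and one negative eigenvalue. Call its spectrum $\xi$. In an eigenbasis of $M$, the principal minor of $C$ on a set $T$ is $(1-\theta^{-1}\sum_{i\in T}v_i^2)\prod_{i\in T}\lambda_i$. Summing over $|T|=s+1$ gives
\[
e_{s+1}(\xi)=e_{s+1}(\lambda)-\frac1\theta\sum_{i=1}^nv_i^2\lambda_ie_s(\lambda_{-i})
=e_{s+1}(\lambda)\Big(1-\frac{v^\top\Pi_{s+1}(M)v}{\theta}\Big)=0 .
\]
Theorem \ref{thm:realize} and Lemma \ref{lem:transfer}(b) now provide $A$.
\end{proof}

\subsection{The minimax convergence rate}

\begin{theorem}\label{thm:minimax}
Let $\lambda_1\ge\dots\ge\lambda_n>0$ and $1\le s\le n-1$. There are an $n\times n$ matrix $A\in\mathcal A(\lambda)$ and a unit vector $v$ such that
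\begin{equation}\label{eq:hard}
\|P_\cS v\|_2^2\le\theta_s\qquad\text{for every block with }|\cS|\le s .
\end{equation}
Moreover,
\[
\mu_s\le R_s(\lambda)\le\theta_s\le\min\{\mu_{s+1},3\mu_s\}.
\]
\end{theorem}

\begin{proof}
Take $M=\diag(\lambda)$, let $v$ be the last coordinate vector, and let $\theta=\theta_s$. The matrix $C$ of Lemma \ref{lem:transfer} is diagonal. By \eqref{eq:rates}, its entries are $\lambda_1,\dots,\lambda_{n-1}$ and $\lambda_n(1-\theta_s^{-1})=-\psi_s(\lambda')$. Theorem \ref{thm:realize} and Lemma \ref{lem:transfer}(b) give \eqref{eq:hard}. For every distribution $p$ it follows that
\[
\rho(A,p)\le\sum_\cS p_\cS\,v^\top P_\cS v\le\theta_s ,
\]
so $R_s(\lambda)\le\theta_s$. Volume sampling has rate $\mu_s$ on all of $\mathcal A(\lambda)$, so $R_s(\lambda)\ge\mu_s$. By Lemma \ref{lem:sym},
\[
\theta_s\le\frac{\lambda_n}{\lambda_n+\gamma_{s+1}(\lambda')}=\mu_{s+1}
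\qquad\text{and}\qquad
\theta_s\le\frac{\lambda_n}{\lambda_n+\gamma_s(\lambda')/3}\le3\mu_s .\qedhere
\]
\end{proof}

The first case in the proof of Theorem \ref{thm:realize} is already enough for the bound $\mu_{s+1}$. Algorithm \ref{alg:hard} spells out the resulting matrix.

\begin{algorithm}
\caption{A matrix on which no rule with $s$ rows has rate above $\mu_{s+1}$}
\label{alg:hard}
\begin{algorithmic}[1]
\Require $\lambda_1\ge\dots\ge\lambda_n>0$ and $1\le s\le n-1$.
\State Set $a=(\lambda_1,\dots,\lambda_{n-1},\lambda_{n-1})$.
\State Compute an orthogonal matrix $U$ of eigenvectors of $K_s(a)$, ordered by decreasing eigenvalue.
\Ensure $A=U\diag(\lambda)^{1/2}$ and the last coordinate vector $v$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The lower bound does not depend on having rows of very different lengths. Replacing a row $A_i$ by $t$ copies of $A_i/\sqrt t$ changes neither $A^\top A$ nor the family of subspaces spanned by at most $s$ rows. Hence, for any $\varepsilon>0$, \eqref{eq:hard} also holds for a tall matrix in $\mathcal A(\lambda)$ whose row norms agree within a factor $1+\varepsilon$.
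\end{remark}

\subsection{Lower bounds on the number of iterations}

The rate $\rho(A,p)$ describes the worst single step. Since \eqref{eq:hard} holds for all blocks simultaneously, it also limits whole trajectories, including those that are not random.

\begin{theorem}\label{thm:sequence}
Let $A$ and $v$ satisfy \eqref{eq:hard}, and let $x^0=x^*+v$.
\begin{itemize}
\item[(a)] If the blocks in \eqref{eq:rbk} are drawn independently from any distribution on blocks of at most $s$ rows, then
\[
\E\|x^k-x^*\|_2^2\ge(1-\theta_s)^{2k}.
\]
\item[(b)] Let $\cS_0,\cS_1,\dots$ be any sequence of blocks of at most $s$ rows, and let
\[
x^{k+1}=x^k-\omega_kA_{\cS_k}^\dagger(A_{\cS_k}x^k-b_{\cS_k}),\qquad 0\le\omega_k\le\omega<2 .
\]
With $\tau:=\omega/(2-\omega)$,
\[
\|x^k-x^*\|_2\ge\frac{1-k\tau\theta_s}{1+k\tau\theta_s}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Write $z^k:=x^k-x^*$.

(a) Let $\bar P:=\E P_\cS$, so that $\E z^k=(I-\bar P)^kv$. The matrix $I-\bar P$ is positive semidefinite and $t\mapsto t^k$ is convex on $[0,\infty)$. Hence
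\[
\big(\E\|z^k\|_2^2\big)^{1/2}\ge v^\top(I-\bar P)^kv\ge(1-v^\top\bar Pv)^k\ge(1-\theta_s)^k .
\]

(b) Put $d^j:=z^j-z^{j+1}=\omega_jP_{\cS_j}z^j$. Then
\[
\|d^j\|_2^2\le\tau\,\omega_j(2-\omega_j)\|P_{\cS_j}z^j\|_2^2=\tau\big(\|z^j\|_2^2-\|z^{j+1}\|_2^2\big).
\]
Also $\langle v,d^j\rangle=\langle P_{\cS_j}v,d^j\rangle\le\sqrt{\theta_s}\,\|d^j\|_2$. With $r:=\|z^k\|_2\le1$, the Cauchy--Schwarz inequality gives
\[
1-r\le1-\langle v,z^k\rangle=\sum_{j<k}\langle v,d^j\rangle\le\sqrt{k\tau\theta_s(1-r^2)} .
\]
Thus $1-r\le k\tau\theta_s(1+r)$, which is the claim.
\end{proof}

The argument in (b) is the one behind the quantum union bound \cite{Gao,OV}.

Let us compare these bounds with RBKVS. By (a), the number of iterations that RBKVS with $s+1$ rows needs for a given relative mean-square error, on any matrix in $\mathcal A(\lambda)$, is up to rounding at most twice the number that any distribution with $s$ rows needs on our matrix. By (b) with $\omega=1$, any cyclic, greedy or adaptive rule with $s$ rows needs at least $1/(3\theta_s)\ge1/(9\mu_s)$ steps to halve the error. RBKVS with $s$ rows halves the root-mean-square error within $\lceil(\log4)/\mu_s\rceil$ steps.

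\section{Optimality under heavy ball momentum}

Adding the momentum term of Polyak \cite{Pol} to \eqref{eq:rbk} gives
\begin{equation}\label{eq:hb}
x^{k+1}=x^k-\omega A_{\cS_k}^\dagger(A_{\cS_k}x^k-b_{\cS_k})+\beta(x^k-x^{k-1}),\qquad x^1=x^0 .
\end{equation}
The expected iterates of this method converge at an accelerated rate \cite{LR}; for volume sampling see \cite[Theorem 4.4]{XXZ}. Fix $0<\omega\le1$. For independent blocks with distribution $p$, let
\[
r(A,p,\beta):=\sup_{x^0}\ \limsup_{k\to\infty}\big\|\E[x^k-x^*]\big\|_2^{1/k}.
\]

\begin{theorem}\label{thm:momentum}
For every $\lambda$ and $1\le s\le n-1$,
\[
1-\sqrt{\omega\theta_s}\ \le\ \sup_{A\in\mathcal A(\lambda)}\ \inf_{p,\,\beta}\ r(A,p,\beta)\ \le\ 1-\sqrt{\omega\mu_s},
\]
where $p$ ranges over distributions on blocks of at most $s$ rows and $\beta$ over $\R$. Volume sampling with $\beta=(1-\sqrt{\omega\mu_s})^2$ achieves the upper bound.
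\end{theorem}

\begin{proof}
Along an eigenvector of $\E P_\cS$ with eigenvalue $\pi$, the expected error obeys
\[
y_{k+1}=(1+\beta-\omega\pi)y_k-\beta y_{k-1},\qquad y_1=y_0 .
\]
The roots $t_1,t_2$ of the characteristic polynomial satisfy $t_1t_2=\beta$ and $(1-t_1)(1-t_2)=\omega\pi$.

The upper bound is the calculation of \cite{LR,XXZ} with the exact rate $\mu_s$. For volume sampling and the stated $\beta$,
\[
(1-\sqrt\beta)^2=\omega\mu_s\le\omega\pi\le1\le(1+\sqrt\beta)^2 .
\]
Hence $|1+\beta-\omega\pi|\le2\sqrt\beta$, and both roots have modulus $\sqrt\beta$.

For the lower bound, take the matrix of Theorem \ref{thm:minimax}, any $p$ and any $\beta$. Start on the eigenvector with $\pi=\rho(A,p)\le\theta_s$, with $y_0=1$. If $\pi=0$, then $y_k=1$ for all $k$. Otherwise neither root equals $1$, and one of them, say $t_1$, satisfies $|1-t_1|\le\sqrt{\omega\pi}$. Since $y_{k+1}-t_2y_k=t_1^k(1-t_2)$, we get
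\[
\limsup_{k\to\infty}|y_k|^{1/k}\ge|t_1|\ge1-\sqrt{\omega\theta_s}.\qedhere
\]
\end{proof}

\begin{remark}
By Jensen's inequality, the lower bound also holds for the root-mean-square error. The upper bound concerns only the expected iterates.
\end{remark}

\section{When volume sampling is exactly optimal}

For $s=n-1$ we have $h_s(\lambda')=\gamma_s(\lambda')$, so Theorem \ref{thm:minimax} gives $R_s(\lambda)=\mu_s$. The same equality holds for $s=1$. Indeed, with $M=\diag(\lambda)$, $v$ the last coordinate vector and $\theta=\mu_1$, the matrix $C$ of Lemma \ref{lem:transfer} has trace zero. It is then orthogonally similar to a matrix with zero diagonal, which is $1$-locally PSD. The other block sizes behave differently.

\begin{theorem}\label{thm:exact}
Let $2\le s\le n-2$, and write $e_k=e_k(\lambda')$ and $\gamma=\gamma_s(\lambda')$. Consider the following statements.
\begin{itemize}
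\item[(i)] $R_s(\lambda)=\mu_s$.
\item[(ii)] For some $a\in\R^n$ with positive entries, the positive eigenvalues of $K_s(a)$ are $\lambda_1,\dots,\lambda_{n-1}$.
\item[(iii)] For some $c>0$, all roots of the polynomial
\[
q_c(x):=1+cx^s+\sum_{1\le k\le n,\ k\ne s}\frac{s\,(e_k-\gamma e_{k-1})}{s-k}\,x^k
\]
are real.
\end{itemize}
Then {\rm(ii)} and {\rm(iii)} are equivalent, and they imply {\rm(i)}. If $\lambda_{n-1}>\lambda_n$, all three statements are equivalent.
\end{theorem}

The proof uses two lemmas from the appendix. The first is a version of the structure theorem of \cite{BDSS}, which concerns nonsingular matrices. Here the matrix may be singular, but it has only one negative eigenvalue.

\begin{lemma}\label{lem:rigid}
Let $2\le s\le n-2$. Let $K$ be a symmetric matrix of rank $n$ with exactly one negative eigenvalue. If $K$ is $s$-locally PSD and all of its principal minors of order $s$ vanish, then $K$ has the same nonzero eigenvalues as $K_s(a)$ for some $a\in\R^n$ with positive entries.
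\end{lemma}

\begin{lemma}\label{lem:attain}
The infimum that defines $R_s(\lambda)$ is attained.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Assume (ii), and let $-\psi$ be the negative eigenvalue of $K_s(a)$. The principal minors of order $s$ vanish, so $e_s-\psi e_{s-1}=0$ and $\psi=\gamma$. Apply Lemma \ref{lem:transfer}(b) with $M=\diag(\lambda)$, the last coordinate vector $v$, and $\theta=\mu_s$. Since $\lambda_n(1-\mu_s^{-1})=-\gamma$, we obtain $A\in\mathcal A(\lambda)$ with $\|P_\cS v\|_2^2\le\mu_s$ for all $|\cS|\le s$. This proves (i).

By Lemma \ref{lem:model}(a), $\det(I+xK_s(a))=\sum_k(1-k/s)e_k(a)x^k$. Hence $K_s(a)$ has spectrum $(\lambda',-\gamma)$ if and only if
\[
(1-k/s)\,e_k(a)=e_k-\gamma e_{k-1}\qquad(1\le k\le n).
\]
For $k=s$ both sides are zero. The other equations say that $\prod_j(1+a_jx)=q_c(x)$ with $c=e_s(a)$. So (ii) implies (iii). Conversely, $e_k-\gamma e_{k-1}=e_{k-1}(\gamma_k(\lambda')-\gamma)$ has the sign of $s-k$, so $q_c$ has degree $n$ and positive coefficients. If its roots are real, they are negative, and $q_c(x)=\prod_j(1+a_jx)$ with all $a_j>0$. So (iii) implies (ii).

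Finally, assume (i) and $\lambda_{n-1}>\lambda_n$. By Lemma \ref{lem:attain} there is $A\in\mathcal A(\lambda)$ with $R_s(A)=\mu_s$. Let $v$ be a unit eigenvector of $A^\top A$ for $\lambda_n$. Then $\mu_s$ is a simple eigenvalue of $\Pi_s:=\Pi_s(A^\top A)$ with eigenvector $v$. For any block with $|\cS|\le s$ and small $t>0$,
\[
\mu_s\ge\lambda_{\min}\big((1-t)\Pi_s+tP_\cS\big)=\mu_s+t\big(\|P_\cS v\|_2^2-\mu_s\big)+O(t^2).
\]
Hence $\|P_\cS v\|_2^2\le\mu_s$. By Lemma \ref{lem:transfer}(a), the matrix $K:=A(I-\mu_s^{-1}vv^\top)A^\top$ is $s$-locally PSD. Its nonzero eigenvalues are $\lambda_1,\dots,\lambda_{n-1},-\gamma$. Its principal minors of order $s$ are therefore nonnegative and sum to $e_s-\gamma e_{s-1}=0$, so they all vanish. Lemma \ref{lem:rigid} gives (ii).
\end{proof}

If $a$ has distinct entries, the corresponding $q_c$ has simple real roots, and this persists under small changes of $\lambda'$. So volume sampling is exactly minimax on a nonempty open set of spectra.

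\section{Examples}

\subsection{Equality and strict inequality}
Let $n=5$, $s=2$ and $a=(4,4,2,2,2)$. By Lemma \ref{lem:model}(c), the matrix $K_2(a)$ has eigenvalues $4,3,2,2,-4$. Hence $R_2(\lambda)=\mu_2=1/5$ for $\lambda=(4,3,2,2,1)$.

Now take $\lambda=(4,4,2,2,1)$. A model matrix with double eigenvalues $4$ and $2$ would need each of these numbers three times among five entries. So (ii) fails, and Theorems \ref{thm:minimax} and \ref{thm:exact} give
\[
\tfrac3{16}=\mu_2<R_2(\lambda)\le\theta_2=\tfrac15 .
\]
For this spectrum, some rule beats volume sampling on every matrix. For comparison, $\rho_{A,2}=1/9$ and $\mu_3=13/37$.

\subsection{A few large singular values}
Suppose that $\lambda_1>\lambda_2=\dots=\lambda_n$, as in the illustrative example of \cite{XXZ}. Take $a=(a_1,\lambda_2,\dots,\lambda_2)$, where $a_1>\lambda_1$ solves
\[
\frac{a_1}{a_1-\lambda_1}=s+\frac{(n-1)\lambda_2}{\lambda_1-\lambda_2}.
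\]
By Lemma \ref{lem:model}(c), condition (ii) holds. Thus RBKVS is exactly minimax for every block size.

The first test problem of \cite{XXZ} has $s=2$, $n=100$ and $\lambda=(900,100,0.01,\dots,0.01)$. Here $h_2(\lambda')=90$ and $\gamma_2(\lambda')\approx90.88$, so $\theta_2<1.01\,\mu_2$. No rule can guarantee a rate one percent above that of volume sampling.

\subsection{Polynomial decay}
For $s\ge2$, Lemma \ref{lem:sym}(a) and Theorem \ref{thm:minimax} give
\begin{equation}\label{eq:kappa}
\frac{\lambda_n}{\lambda_n+\kappa_{s-1}(\lambda')}\le\mu_s\le R_s(\lambda)\le\frac{\lambda_n}{\lambda_n+\kappa_s(\lambda')} .
\end{equation}
The equation that defines $\kappa_s$ is familiar from approximate formulas for Gaussian projections \cite{DLLM}. Here it determines the minimax rate to within one row.

Let $\lambda_j=j^{-\alpha}$ with $\alpha>1$, and put
\[
c_\alpha:=\int_0^\infty\frac{dt}{1+t^\alpha}=\frac{\pi}{\alpha\sin(\pi/\alpha)} .
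\]
The sum $\sum_{j<n}(1+\kappa j^\alpha)^{-1}$ differs from $c_\alpha\kappa^{-1/\alpha}$ by $O(1+n^{1-\alpha}/\kappa)$. As $s\to\infty$ with $s/n\to0$, it follows that $\kappa_s(\lambda')\sim(c_\alpha/s)^\alpha$. By \eqref{eq:kappa},
\[
R_s(\lambda)\sim\mu_s\sim\Big(\frac{s}{c_\alpha n}\Big)^{\alpha}.
\]
So volume sampling attains the minimax rate including its leading constant. The estimate $\rho_{A,s}\sim(\alpha-1)s^{\alpha-1}n^{-\alpha}$ is smaller by a factor of order $s$.

\subsection{Quadrature}\label{sec:quad}
Let $w$ be a probability vector with positive entries on a finite set. Let $\phi_1,\dots,\phi_n$ be orthonormal in $L^2(w)$, with $\phi_i\equiv1$ for some $i$. Consider integrating the functions $\sum_jc_j\sqrt{\lambda_j}\,\phi_j$ with $\|c\|_2\le1$. Put $A_{xj}:=\sqrt{w_x\lambda_j}\,\phi_j(x)$, so that $A^\top A=\diag(\lambda)$. The best linear rule with nodes $\cS$ has squared worst-case error $\lambda_i(1-\|P_\cS v\|_2^2)$, where $v$ is the $i$-th coordinate vector. By Lemma \ref{lem:mean}, some $s$ nodes achieve $\lambda_i(1-\pi_{s,i})$; compare \cite{BBC}.

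Conversely, let $U$ be an orthogonal eigenvector matrix of $K_s((\lambda_{-i})^+)$. Put the positive eigenvector $u$ of Lemma \ref{lem:model}(b) in column $i$, and order the other columns by decreasing eigenvalue. Take $w_x=u_x^2$ and $\phi_j(x)=U_{xj}/u_x$. With $\theta=\pi_{s+1,i}$, Lemmas \ref{lem:sym} and \ref{lem:model} show that $A(I-\theta^{-1}vv^\top)A^\top\succeq K_s((\lambda_{-i})^+)$. By Lemma \ref{lem:transfer}(a), every linear rule with $s$ nodes has squared error at least $\lambda_i(1-\pi_{s+1,i})$. Thus the worst case over all such spaces with given $\lambda$ is determined to within one node.

\section{Concluding remarks}

In terms of the singular values alone, no way of choosing $s$ rows has a better rate than volume sampling with $s+1$ rows, or more than three times the rate of volume sampling with $s$ rows. A substantially faster selection rule must therefore exploit further structure of the matrix.

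Three questions remain open. First, the best constant in $R_s(\lambda)\le C\mu_s$ lies in $(1,3]$, and we do not know its value. Second, the lower bound for independent blocks contains the factor $\log(1/\varepsilon)$ for accuracy $\varepsilon$, but Theorem \ref{thm:sequence}(b) for arbitrary sequences does not. Third, Theorem \ref{thm:vector} concerns a single direction. The trace error in \cite[Problem 4.7]{Simons} weighs all directions at once, and Lemma \ref{lem:transfer} does not apply to it.

\section{Appendix. Proofs of the lemmas}

\subsection{Proof of Lemmas \ref{lem:sym} and \ref{lem:model}}

\begin{proof}[Proof of Lemma \ref{lem:sym}]
Write $e_k=e_k(\nu)$.

(a) Fix $j$ and put $e'_k:=e_k(\nu_{-j})$. Then $e_k=e'_k+\nu_je'_{k-1}$ and $e'_{s-1}>0$. The inequality $e'_{s+1}e'_{s-1}\le(e'_s)^2$ gives $e_{s+1}e'_{s-1}\le e_se'_s$, that is, $\gamma_{s+1}(\nu)\le e'_s/e'_{s-1}$. Therefore
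\[
\frac{\nu_j}{\nu_j+\gamma_{s+1}(\nu)}\ge\frac{\nu_je'_{s-1}}{\nu_je'_{s-1}+e'_s}=\frac{\nu_je_{s-1}(\nu_{-j})}{e_s}.
\]
The right-hand sides sum to $s$ over $j$. Since $\sum_j\nu_j/(\nu_j+\kappa)$ is strictly decreasing in $\kappa$, we get $\gamma_{s+1}(\nu)\le\kappa_s(\nu)$. Passing to $\nu^+$ adds a positive term to this sum, so $\kappa_s(\nu)<\kappa_s(\nu^+)$.

(b) Put $t_i:=e_{s+i}e_{s-i}$. Comparing the coefficients of $x^{2s}$ in
\[
\prod_j(1+\nu_jx)\prod_j(1-\nu_jx)=\prod_j(1-\nu_j^2x^2)
\]
gives
\[
e_s(\nu_1^2,\dots,\nu_N^2)=t_0-2t_1+2(t_2-t_3+\cdots).
\]
The sequence $t_i$ is nonincreasing, because $t_{i+1}/t_i=\gamma_{s+i+1}(\nu)/\gamma_{s-i}(\nu)\le1$ whenever $t_{i+1}>0$. Hence
\begin{equation}\label{eq:alt}
e_s^2-2e_{s+1}e_{s-1}\le e_s(\nu_1^2,\dots,\nu_N^2)\le e_s\max_{|T|=s}\prod_{j\in T}\nu_j=e_s\,\nu_1\cdots\nu_s .
\end{equation}
Moreover, $\nu_1\cdots\nu_s=h_s(\nu)\,e_{s-1}(\nu_1,\dots,\nu_s)\le h_s(\nu)\,e_{s-1}$. Dividing \eqref{eq:alt} by $e_se_{s-1}$ proves (b).

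By (a), both $h_s(\nu)$ and $\gamma_{s+1}(\nu)$ are at most $\psi_s(\nu)$. So (b) gives $\gamma_s(\nu)\le3\psi_s(\nu)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:model}]
The matrix $I-J/s$ of order $k$ has the eigenvalue $1-k/s$ once and the eigenvalue $1$ with multiplicity $k-1$. This proves (a).

Let $f(x):=\sum_ja_j/(a_j-x)$. The matrix determinant lemma gives
\[
\det(K_s(a)-xI)=\Big(1-\frac{f(x)}s\Big)\prod_j(a_j-x).
\]
The function $f$ has a simple pole at each distinct value of $a$, and $f'>0$ elsewhere. This proves (c).

Between consecutive poles, $f$ increases from $-\infty$ to $+\infty$, so it takes the value $s$ exactly once. Together with the repeated values of $a$, these solutions give $n-1$ positive eigenvalues. The $j$-th largest is at most $a_j$ because $K_s(a)\preceq\diag(a)$. Finally, $\kappa:=\kappa_s(a)$ is positive since $s<n$. For $u_j:=\sqrt{a_j}/(a_j+\kappa)$ we have $\sum_j\sqrt{a_j}\,u_j=s$, and so
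\[
(K_s(a)u)_j=a_ju_j-\sqrt{a_j}=-\kappa u_j .
\]
This proves (b).
\end{proof}

\subsection{Proof of Lemmas \ref{lem:rigid} and \ref{lem:attain}}

We call $L$ and $DLD$ \emph{diagonally congruent} if $D$ is diagonal and nonsingular. Suppose that a symmetric matrix has unit diagonal, that all of its off-diagonal entries have the same absolute value $c>0$, and that $L_{ij}L_{jk}L_{ki}<0$ for all distinct $i,j,k$. Changing signs so that the off-diagonal entries of the first row are negative then makes all off-diagonal entries equal to $-c$. We use this observation twice.

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
Write $K_{ij}=[z_i,z_j]$, where $[\cdot,\cdot]$ is a symmetric bilinear form of signature $(n-1,1)$ on $\R^n$ and the vectors $z_i$ span $\R^n$. Put $t:=n-s\ge2$. For matrices of order $n$,
\begin{equation}\label{eq:inverse}
(I-J/s)(I-J/t)=I .
\end{equation}

\emph{Step 1. The Gram matrix $L$ of any basis chosen from the $z_i$ is diagonally congruent to $I-J/s$.}

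The matrix $L$ is nonsingular and has one negative eigenvalue. We first show that $L_{TT}$ is positive definite when $|T|=s-1$. Suppose that $L_{TT}y=0$, and extend $y$ by zeros. For each $j\notin T$, the principal submatrix on $T\cup\{j\}$ is positive semidefinite and its quadratic form vanishes at $y$. Hence $(Ly)_j=0$. So $Ly=0$, and $y=0$.

Now let $|T|=s-2$, and let $C$ be the Schur complement of $L_{TT}$ in $L$ (with $C=L$ if $s=2$). It has order $t+2\ge4$, is nonsingular, and has one negative eigenvalue. Its diagonal entries are positive and its principal minors of order two vanish, because they are quotients of principal minors of $L$ of orders $s-1$ and $s$ by $\det L_{TT}$. After scaling to unit diagonal, all entries of $C$ are $\pm1$.

If $C_{ij}C_{jk}C_{ki}=1$ for distinct $i,j,k$, then the principal submatrix on these indices has rank one. The quadratic form of $C$ then vanishes on a two-dimensional subspace. This is impossible, since the form is positive definite on a hyperplane. Hence $C$ is diagonally congruent to $2I-J$, whose inverse is $\frac12(I-J/t)$.

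The inverse of the Schur complement is the principal submatrix of $W:=L^{-1}$ on the complement of $T$. So every principal submatrix of $W$ of order $t+2$ is diagonally congruent to $I-J/t$. Every three indices lie in such a submatrix. It follows that $W_{ii}>0$, that $|W_{ij}|=\sqrt{W_{ii}W_{jj}}/(t-1)$ for $i\ne j$, and that $W_{ij}W_{jk}W_{ki}<0$ for distinct $i,j,k$. Therefore $W$ itself is diagonally congruent to $I-J/t$, and \eqref{eq:inverse} completes the step.

\emph{Step 2. Every $z_i$ is a multiple of a basis vector.}

Rescale one such basis to $y_1,\dots,y_n$ with Gram matrix $I-J/s$. Let $z\ne0$ be one of the $z_i$. After renumbering, $z,y_2,\dots,y_n$ is also a basis. By Step 1 there are nonzero scalars for which $cz,c_2y_2,\dots,c_ny_n$ has Gram matrix $I-J/s$. Comparing the entries with indices at least $2$ shows that $c_2=\dots=c_n=\pm1$, and we may take the sign to be positive.

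Then $[cz-y_1,y_j]=0$ for $j\ge2$. So $cz=y_1+\eta y^*$, where $y^*$ is defined by $[y^*,y_1]=1$ and $[y^*,y_j]=0$ for $j\ge2$. By \eqref{eq:inverse}, $[y^*,y^*]=1-1/t$. The equality $[cz,cz]=[y_1,y_1]$ becomes
\[
\eta\big(2+\eta(1-1/t)\big)=0 .
\]
If $\eta\ne0$, then $\eta<-2$, and so $[cz,y_1]=1-1/s+\eta<-1$. But $[cz,cz]=[y_1,y_1]<1$, which contradicts the fact that $K$ is $2$-locally PSD. Hence $\eta=0$, and $z$ is a multiple of $y_1$.

\emph{Step 3.} By Step 2, $K=F(I-J/s)F^\top$, where $F$ has $n$ columns, none of them zero, and at most one nonzero entry in each row. Thus $F^\top F=\diag(a)$ with all $a_j>0$. The nonzero eigenvalues of $K$ are those of $(I-J/s)\diag(a)$, which is similar to $K_s(a)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:attain}]
Let $m_0:=n(n+1)/2$ and $A\in\mathcal A(\lambda)$. By Carath\'eodory's theorem for cones, $A^\top A$ is a nonnegative combination of at most $m_0$ of the matrices $A_i^\top A_i$. Keeping these rows, rescaling them and padding with zero rows gives an $m_0\times n$ matrix $\tilde A$ with $\tilde A^\top\tilde A=A^\top A$. Every span of at most $s$ rows of $\tilde A$ is contained in a span of at most $s$ rows of $A$, so $R_s(\tilde A)\le R_s(A)$. We may therefore restrict the infimum to the compact set of $m_0\times n$ matrices in $\mathcal A(\lambda)$.

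Let $A^{(j)}\to A$ be a minimizing sequence in this set. After passing to a subsequence, the projections $P^{(j)}_\cS$ converge to orthogonal projections $Q_\cS$ for all $\cS$. Since $P_\cS^{(j)}(A^{(j)}_\cS)^\top=(A^{(j)}_\cS)^\top$, we have $Q_\cS A_\cS^\top=A_\cS^\top$, and hence $P_\cS\preceq Q_\cS$. If $p$ is optimal for $A$, then
\[
R_s(\lambda)=\lim_jR_s(A^{(j)})\ge\lambda_{\min}\Big(\sum_\cS p_\cS Q_\cS\Big)\ge R_s(A).
\]
So $A$ attains the infimum.
\end{proof}

\end{document}
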